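# On the Price of Learning Without Preemption in Stochastic Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

A single machine must process $n$ jobs of each of $K$ types, whose exponential durations have unknown means. Merlis et al. (2023) showed that, for fixed $K$, learning algorithms approach the flow time achievable with known means. We determine the best worst-case ratio to this benchmark for arbitrary $K$. It is $1+\Theta(n^{-1/2})$ with preemption and $1+\Theta(n^{-1/2}+K/n)$ without. When $n\to\infty$ and $K\gg\sqrt n$, we find the sharp asymptotic value of the non-preemptive ratio:

$$\Phi(\kappa)=1+\frac{2\kappa}{1-\kappa+\sqrt{\kappa^2+2\kappa}},\qquad \kappa=\frac Kn .$$

The matching algorithm is randomized and leaves some types untouched until late in the schedule. Deterministic algorithms cannot beat $1+2\kappa$ in the limit. Neither can any algorithm that converges to the benchmark whenever the means are comparable.

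## 1 Introduction

A scheduler that wants to minimize flow time, the sum of the completion times, should run short jobs first. When jobs come in types with unknown mean durations, it must find out which types are short by running them. Without preemption this is risky: the first job of an unfamiliar type may be very long, and every remaining job waits for it.

Merlis et al. (2023) studied this problem with exponential durations. Their benchmark, Follow-The-Perfect-Prediction (FTPP), runs the types by increasing mean. As ratios to FTPP, their guarantees are $1+O(K\sqrt{\log(nK)/n})$ without preemption and $1+O(\sqrt{\log(nK)/n}+K/n)$ with it. Their lower bounds concern only non-preemptive algorithms and tend to $1$ as $n$ grows. These results do not separate the two models. For $K=n$, they place the optimal non-preemptive ratio between $1+o(1)$ and $O(\sqrt{n\log n})$.

We show that this ratio tends to $1+2/\sqrt3$, and we find its limit for every value of $K/n$. The limit comes from a conflict between two instances. If many types are short and many are long, the scheduler should try all types early, to find the short ones. If one type is far longer than all others, it should try new types late, when few jobs are waiting. It cannot tell which instance it faces until it has started a job of the very long type.

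The paper has four contributions. **(1)** We prove the lower bound $\Phi(K/n)$ for all randomized non-preemptive algorithms and give a matching algorithm, both with explicit error terms. **(2)** We show that the optimal preemptive ratio is $1+\Theta(n^{-1/2})$ for every $K$. Our bound on the excess cost does not involve the largest mean, as Merlis et al. expected. **(3)** We deduce that preemption starts to matter in the worst case at $K\asymp\sqrt n$. **(4)** We determine the trade-off between the worst-case ratio and the ratio on instances with comparable means, and show that $\Phi$ remains the answer for non-exponential durations.

## 2 Related Work

**Learning in scheduling.** The model and the closest results are those of Merlis et al. (2023). Hamada and Glazebrook (1993) and Marbán et al. (2011) study Bayesian versions. Other work learns holding costs (Lee and Vojnovic, 2021) or service rates in queues with arrivals (Choi et al., 2026).

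*Non-clairvoyant scheduling.* With no information on sizes, Round Robin is $2$-competitive, and the constant is optimal (Motwani et al., 1994). Benomar et al. (2025) prove a tight ratio $1+\Theta(g^{-1/3})$ when each job emits $g$ Poisson progress signals. In our setting, each Poisson event is itself a completion.

*Scheduling with testing.* Here a test of known duration reveals the size of one job (Levi et al., 2019; Dürr et al., 2020; Dufossé et al., 2020). Rozhoň (2026) obtains exact randomized ratios for several such models. We share two ideas with this literature: examining the input in random order while deferring what looks long, and counting completions on a random two-valued instance. In our problem, however, the duration of a test is the unknown quantity itself, and it is unbounded.

**Optimistic indices.** Our index is the posterior-mean rule of Marbán et al. (2011) with $\sqrt n$ fictitious jobs of size zero. Bonuses that decay like the inverse of the sample count appear in Kolter and Ng (2009). Passing to the running extremum of an index is standard in Gittins theory (Weber, 1992).

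## 3 Setting and Notations

There are $K\ge2$ types with $n\ge2$ jobs each. We write $N=nK$ and $\kappa=K/n$. Job $i$ of type $k$ has size $P_i^k=\lambda_k\xi_i^k$, where the $\xi_i^k$ are independent exponential variables of mean $1$. The instance $\boldsymbol\lambda\in(0,\infty)^K$ is unknown. We write $\lambda_J$ for the mean of job $J$ and $\mu_1\ge\dots\ge\mu_K$ for the means in decreasing order. Let

$$\Lambda=\sum_k\lambda_k,\qquad \Gamma=\sum_{\ell<k}\min(\lambda_\ell,\lambda_k)=\sum_j (j-1)\mu_j .$$

An algorithm knows the type of each job, observes completions, and may be randomized. A *preemptive* algorithm shares the machine among jobs, at rates summing to at most $1$. A *non-preemptive* algorithm runs one job at a time, to completion. The cost $C_A$ is the sum of the completion times under algorithm $A$.

The expected cost of FTPP is

$$F=\frac{n(n+1)}2\Lambda+n^2\Gamma=\sum_{j=1}^K(\mu_j-\mu_{j+1})\frac{jn(jn+1)}2,\qquad \mu_{K+1}=0. \tag{1}$$

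Let $\rho_A(\boldsymbol\lambda)=\mathbb E[C_A]/F$. We denote by $\rho_{\rm pre}$, $\rho_{\rm np}$ and $\rho_{\rm det}$ the value of $\inf_A\sup_{\boldsymbol\lambda}\rho_A(\boldsymbol\lambda)$ over preemptive, non-preemptive, and deterministic non-preemptive algorithms, respectively.

Finally, let $w_\kappa=\sqrt{\kappa^2+2\kappa}-\kappa\in(0,1)$. It solves $w^2=2\kappa(1-w)$, so

$$\Phi(\kappa)=1+\frac{2\kappa}{1+w_\kappa}=\frac1{1-w_\kappa^2}. \tag{2}$$

## 4 Benchmark: FTPP and an Optimistic Estimate

### 4.1 Cost of a Completion Order

The *weight* $W_J$ of job $J$ is the number of jobs that finish no earlier than $J$, including $J$. Write $J\prec J'$ if $J$ finishes before $J'$.

**Lemma 4.1** (Cost decomposition). *Every algorithm satisfies*

$$\mathbb E[C_A]\ \ge\ \mathbb E\sum_J\lambda_JW_J\ =\ F+\mathbb E\sum_{J\prec J'}(\lambda_J-\lambda_{J'})^+,$$

*with equality if it always uses the whole machine. For non-preemptive algorithms, this holds for any independent sizes with means $\lambda_J$.*

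The proof is in Appendix A.1. The non-preemptive case is due to Merlis et al. Their preemptive version is an upper bound with an extra term $n(K-1)\Lambda$.

### 4.2 Optimistic Levels

Let $b=\sqrt n$. The *level* of job $i$ of type $k$ is

$$R_i^k=\max_{j\le i}\frac{P_1^k+\dots+P_j^k}{j-1+b}.$$

Both of our algorithms use levels in place of means. We measure the error of this substitution by

$$I=\sum_{J,J'}(\lambda_J-\lambda_{J'})^+\,\mathbb 1\{R_J\le R_{J'}\}.$$

**Lemma 4.2.** *For every instance, $\mathbb E[I]\le(2n^{3/2}+n)\Gamma\le 3F/\sqrt n$.*

*Proof sketch (full proof in Appendix A.2).* Optional stopping bounds the number of jobs whose level is well below their mean. An exponential supermartingale bounds the chance that a level is well above its mean. The two errors are of order $b/n$ and $1/b$.

## 5 Non-Preemptive Algorithms

Our main result is the following.

**Theorem 5.1.** *For all $n,K\ge2$,*

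$$\rho_{\rm np}\ge1+\Big(1-\frac3K-\frac3n\Big)\big(\Phi(\kappa)-1\big),$$

$$\rho_{\rm np}\le\min\Big\{\Phi(\kappa)\Big(1+6\sqrt{\tfrac{\ln K}K}+\tfrac{12}{\sqrt n}\Big),\ \ 1+2\kappa+\tfrac3{\sqrt n}\Big\}.$$

*In particular, if $n\to\infty$ and $K/\sqrt n\to\infty$, then $\rho_{\rm np}-1=(1+o(1))\,(\Phi(K/n)-1)$.*

This section gives the lower bound and the first upper bound. The second upper bound comes from Section 6, and Appendix D.1 combines them.

### 5.1 Description of OG-S

We call the first job of a type its *probe*. The other $N'=K(n-1)$ jobs are *regular*. A type is *open* once its probe has been run.

The algorithm Optimistic Greedy with Staggered probes (OG-S) has a parameter $w\in(0,1)$. For $u\in[0,1]$, set

$$z(u)=\frac{w}{\sqrt{1-(1-w^2)u^2}},\qquad s(u)=u\,z(u),\qquad \gamma=\sqrt{\frac{\ln K}{K}},\qquad \delta=\frac{2\gamma}{w^2}.$$

The algorithm aims to finish a fraction $s(u)$ of the jobs while only a fraction $u$ of the types is open. Its quotas are

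$$t_m=\max\{0,\lceil N'(s(m/K)-\delta)\rceil\}\quad(0\le m<K),\qquad t_K=N'.$$

> **Algorithm 1: OG-S($w$)**
>
> Draw a uniformly random permutation $\pi$ of the types. In each round $m=1,\dots,K$:
>
> 1. Run the probe of type $\pi(m)$.
> 2. While fewer than $t_m$ regular jobs have been run in total, select the open unfinished type whose last completed job has the lowest level, and run its next job. Break ties by type number.

The function $z$ increases from $w$ to $1$. Hence the quotas are nondecreasing and $t_m\le m(n-1)$, so they can always be met.

### 5.2 Cost Analysis

**Proposition 5.2.** *Let $r=1/(1-w^2)$. On every instance, OG-S($w$) satisfies*

$$\mathbb E[C_{\text{OG-S}}]\le\Big(\max\Big\{r,\ 1+\frac{2\kappa}{1+w}\Big\}+\frac{6\kappa\gamma}{w^2}\Big)F+4r\,\mathbb E[I].$$

*Proof sketch (full proof in Appendix B.1).* The curve $s$ is chosen so that staggering multiplies the expected weight of each regular job by at most $r$. The shift $\delta$ leaves the jobs with the highest levels unaffected. A probe has expected weight about $N/(1+w)$. We compare with (1) term by term. For small $j$ only the probes add to the cost, and for large $j$ only the factor $r$ does. This is why the bound contains a maximum and not a sum.

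By (2), the two terms of the maximum are equal at $w=w_\kappa$.

### 5.3 Lower Bound

**Proposition 5.3.** *For every $w\in(0,1)$,*

$$\rho_{\rm np}\ge1+\frac{(K-2)\,w(2-w)}{(K+1)(1-w)^2+(n+3)w}.$$

*Moreover, $\rho_{\rm det}\ge1+2(K-1)/(n+1)$.*

*Proof sketch (full proof in Appendix B.2).* Give each type a tiny mean with probability $w$, and mean $1$ otherwise. Opening a type uncovers $wn$ short jobs on average, so a good ratio requires opening types early. Now give one random type an enormous mean. The run is unchanged until that type is opened, so early opening forces a large ratio on the modified instance.

## 6 Preemptive Algorithms

### 6.1 Description of OG-RR

A type that has received service $t$ and completed $m$ jobs has *index* $t/(m+b)$. Optimistic Greedy Round Robin (OG-RR) runs the jobs within each type one after another, and keeps the indices of the unfinished types equal.

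> **Algorithm 2: OG-RR**
>
> Repeat until all jobs are complete:
>
> 1. Serve the unfinished types at rates proportional to $m+b$, until a job completes.
> 2. Serve the type of that job alone, until its index is back at the common value or it has no job left.

### 6.2 Cost Analysis

**Proposition 6.1.** *On every instance, $\mathbb E[C_{\text{OG-RR}}]\le F+(2n^{3/2}+n)\Gamma$.*

*Proof.* The common value is the running maximum of the index of each unfinished type. Job $J$ therefore completes when this value equals $R_J$, and $J\prec J'$ implies $R_J\le R_{J'}$. Apply Lemmas 4.1 and 4.2. ∎

Since $\Gamma$ does not involve $\mu_1$, the excess cost stays bounded as the longest type grows. The term $n(K-1)\Lambda$ in the analysis of Merlis et al. is instead the cost of giving up preemption.

**Proposition 6.2.** *For every preemptive algorithm $A$, there is a non-preemptive algorithm $A'$ with $\mathbb E[C_{A'}]\le\mathbb E[C_A]+n(K-1)\Lambda$ on every instance. If $A$ is OG-RR, then $A'$ is deterministic.*

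*Proof sketch (full proof in Appendix C.1).* Simulate $A$, and run each job to completion as soon as the simulation starts it.

### 6.3 Lower Bound

**Proposition 6.3.** *For all $n,K\ge2$, we have $\rho_{\rm pre}\ge1+1/(48\sqrt n)$. Moreover, for every preemptive algorithm and every $\boldsymbol\lambda$, there is an instance $\boldsymbol\lambda'\le\boldsymbol\lambda$ (coordinatewise) on which the excess cost over FTPP is at least $n^{3/2}\Gamma(\boldsymbol\lambda)/512$.*

*Proof sketch (full proof in Appendix C.2).* By Lemma 4.1, the two-point argument of Merlis et al. also applies to preemptive algorithms. We apply it to many pairs of types at once.

Thus no bound that is nondecreasing in the means improves on Proposition 6.1 by more than a constant factor, at any $\boldsymbol\lambda$.

## 7 Discussion

The statements of this section are proved in Appendix D.

**When preemption matters.** Below $K\asymp\sqrt n$, preemption does not even change the leading constant of the worst-case excess.

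**Corollary 7.1.** *Uniformly over $n,K\ge2$,*

$$\rho_{\rm pre}-1=\Theta(n^{-1/2}),\qquad \rho_{\rm np}-1=\Theta(n^{-1/2}+K/n),\qquad \rho_{\rm det}-1=\frac{2(K-1)}{n+1}+O(n^{-1/2}).$$

*The quotient $(\rho_{\rm np}-1)/(\rho_{\rm pre}-1)$ tends to $1$ if $K/\sqrt n\to0$, and to infinity if $K/\sqrt n\to\infty$.*

Some limiting values are:

| $K/n$ | $1/4$ | $2/3$ | $1$ | large $\kappa$ |
|---|---|---|---|---|
| $\rho_{\rm pre}$ | $1$ | $1$ | $1$ | $1$ |
| $\rho_{\rm np}$ | $4/3$ | $9/5$ | $1+2/\sqrt3$ | $\kappa+5/4+O(1/\kappa)$ |
| $\rho_{\rm det}$ | $3/2$ | $7/3$ | $3$ | $2\kappa+1$ |

**Competitive ratio.** Merlis et al. also compare with OPT, the schedule that knows the realized sizes.

**Corollary 7.2.** *As $n,K\to\infty$, the best worst-case value of $\mathbb E[C_A]/\mathbb E[C_{\rm OPT}]$ over non-preemptive algorithms is $(2+o(1))\,\Phi(K/n)$.*

**Consistency vs. worst case.** For the remaining two statements, let $n,K\to\infty$ with $K/n\to\kappa\in(0,\infty)$. Call a sequence of non-preemptive algorithms *$r$-consistent* if, for each fixed $B$, its ratio is at most $r+o(1)$ uniformly over the instances with $\mu_1\le B\mu_K$.

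**Proposition 7.3.** *For $1\le r\le\Phi(\kappa)$, the smallest limiting worst-case ratio of an $r$-consistent sequence is*

$$1+\frac{2\kappa}{1+\sqrt{1-1/r}}.$$

In particular, convergence to FTPP on instances with comparable means forces the worst-case ratio $1+2\kappa$, even with randomization.

**Other distributions.** Merlis et al. ask whether the exponential assumption can be removed. For the constant $\Phi$, it can.

**Proposition 7.4.** *Fix $\sigma\ge0$ and a nondecreasing function $g:(0,\infty)\to[0,1]$ with $g(0+)=0$. Let the $\xi_i^k$ be independent, and identically distributed within each type, with mean $1$, variance at most $\sigma^2$, and $\mathbb P(\xi_i^k\le x)\le g(x)$. Then OG-S($w_\kappa$) has worst-case ratio at most $\Phi(\kappa)+o(1)$. Conversely, Proposition 5.3 holds for every common law of the $\xi_i^k$, including $\xi_i^k\equiv1$.*

## 8 Conclusion and Future Work

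Learning has two costs in this model. The statistical cost is of order $n^{-1/2}$ for any number of types, with or without preemption. The cost of committing to unfamiliar jobs is $\Phi(K/n)-1$, and preemption removes it.

We have not determined the leading constant of the statistical cost, nor how the two costs combine when $K\asymp\sqrt n$. The optimal ratio for types with unequal numbers of jobs also remains open.

## A Benchmark and Levels

### A.1 Cost Decomposition (Lemma 4.1)

Let $Q(t)$ be the number of jobs not finished before time $t$, and let $x_J(t)$ be the rate given to job $J$. Then

$$C_A=\int Q\,dt\ge\sum_J\int Q\,x_J\,dt,$$

with equality if the rates sum to $1$. By memorylessness, $J$ completes with intensity $x_J(t)/\lambda_J$. The process $Q$ is bounded and predictable, and it equals $W_J$ when $J$ completes. Hence $\mathbb E\int Qx_J\,dt=\lambda_J\mathbb E[W_J]$.

Without preemption, the integral equals $P_JW_J$, and $W_J$ is determined when $J$ starts. The same identity then holds for any independent sizes.

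For the equality in the lemma, we use the following fact.

**Sorting fact.** Take a list of jobs, and let $q_J$ be the position of $J$ counted from the end. If $h$ is $L$-Lipschitz, then $\sum_J\lambda_Jh(q_J)$ exceeds its value for the list sorted by increasing mean by at most

$$L\sum_{J\text{ before }J'}(\lambda_J-\lambda_{J'})^+.$$

Equality holds for $h(q)=q$ and $L=1$.

Indeed, sorting by adjacent swaps exchanges each inverted pair exactly once. Such a swap lowers the sum by $(\lambda_J-\lambda_{J'})(h(q+1)-h(q))$ for some $q$. The lemma follows by taking the completion order and $h(q)=q$. ∎

### A.2 Inversions of the Levels (Lemma 4.2)

Consider a type of mean $1$. Its partial sums $S_j=\xi_1+\dots+\xi_j$ are the first $n$ points of a unit-rate Poisson process $\Pi$. Let $X$ be the level of a uniformly chosen job of this type, and let $G(x)=\mathbb P(X\le x)$.

**Lower tail.** Let $\tau$ be the minimum of $S_n$ and the first time $t$ with $t\ge x(\Pi(t)+b)$. This is a bounded stopping time, and $\tau\le x(\Pi(\tau)+b)$. Almost surely, $\Pi(\tau)$ is the number of jobs of level at most $x$. Optional stopping gives

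$$nG(x)=\mathbb E[\Pi(\tau)]=\mathbb E[\tau]\le x\,(nG(x)+b).$$

Thus

$$(1-x)G(x)\le xb/n\qquad\text{for all }x>0. \tag{3}$$

**Upper tail.** We use Lundberg's argument from ruin theory. For $x>1$, let $\theta=(x-1)/x$. The process $\exp(\theta(t-x\Pi(t)))$ is a supermartingale, because

$$\theta+e^{-\theta x}-1=e^{1-x}-1/x\le0.$$

If some level exceeds $x$, then $t-x\Pi(t)>xb$ for some $t$. The maximal inequality gives $\mathbb P(X>x)\le e^{-b(x-1)}$. Integrating, $\mathbb E(X-1)^+\le1/b$.

**A pair of types.** Two types with means $\lambda$ and $c\lambda$, where $c>1$, contribute $n^2\lambda(c-1)\mathbb E[G(X/c)]$ to $\mathbb E[I]$. Writing $c-1=c(1-X/c)+(X-1)$, we get

$$(c-1)G(X/c)\le c\,(1-X/c)\,G(X/c)+(X-1)^+. \tag{4}$$

By (3), the right side is at most $Xb/n+(X-1)^+$. Its expectation is at most

$$\frac bn\Big(1+\frac1b\Big)+\frac1b=\frac2{\sqrt n}+\frac1n.$$

Summing over pairs gives the first inequality of the lemma. The second follows from $F\ge n^2\Gamma$. ∎

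## B Analysis of Non-Preemptive Algorithms

### B.1 Upper Bound for OG-S (Proposition 5.2)

This proof uses only that the sizes are independent with the given means.

**The curve.** Differentiation gives $s'(u)=w\,(1-(1-w^2)u^2)^{-3/2}$. Direct computation then shows

$$0\le s'\le w^{-2},\qquad u\,s'(u)=r\,z'(u),\qquad \int_0^1(1-s)=\frac1{1+w}. \tag{5}$$

Also $s(u)\le u$ and $s(1)=z(1)=1$.

**Probes.** The probe of round $m+1$ has weight $N-m-t_m$. Since $m\ge Ks(m/K)$ and $N=N'+K$, this weight is at most $N(1-s(m/K)+\delta)$. Each type is probed in a uniformly random round. By (5), its probe has expected weight at most $Nv$, where

$$v=\min\Big\{1,\ \frac1{1+w}+\delta+\frac1K\Big\}.$$

**Regular jobs.** Give job $i\ge2$ of type $k$ the *key* $(R_{i-1}^k,k,i)$, and order keys lexicographically. Keys increase within each type and do not depend on $\pi$. Whenever OG-S runs a regular job, that job has the smallest key among all waiting regular jobs of open types.

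For a regular job $J$, define two counts, each including $J$:

- $q_J$ is the number of regular jobs whose key is at least that of $J$;
- $\omega_J$ is the number of regular jobs run no earlier than $J$.

If $J$ is run in round $m$, then $W_J=\omega_J+K-m$ and $\omega_J\ge(n-1)(K-m)$. Hence

$$W_J\le\frac n{n-1}\,\omega_J. \tag{6}$$

**Lemma B.1.** *Fix all job sizes. If $q_J\le\delta N'$, then $\omega_J\le q_J$. Otherwise, $\mathbb E_\pi[\omega_J]\le r\,q_J$.*

*Proof.* Suppose that $J$ is run in round $m<K$, and let $u=m/K$. At most $t_m-1$ regular jobs precede it, so

$$\#\{\text{regular jobs run before }J\}<N'(s(u)-\delta). \tag{7}$$

The open types have $N'u\ge N's(u)$ regular jobs. More than $\delta N'$ of them are therefore waiting when $J$ is selected, and $J$ has the smallest key among these. Thus $q_J>\delta N'$.

It follows that a job with $q_J\le\delta N'$ is run in round $K$. All later jobs then have larger keys, which proves the first claim.

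Now let $x=q_J/N'>\delta$. Then $\delta<1$, so $2\gamma<w^2<1$. This forces $K\ge3$ and

$$\frac2{w^2K}<\frac1{\gamma K}=\frac\gamma{\ln K}\le\gamma. \tag{8}$$

There are $(1-x)N'$ regular jobs with a smaller key than $J$. Let $B_m$ count those of types $\pi(1),\dots,\pi(m)$. We use Hoeffding's (1963) inequality: a sum of $m$ values drawn without replacement from a population in $[0,1]$ falls more than $d$ below its mean with probability at most $e^{-2d^2/m}$. Apply it to $B_m/(n-1)$ with $d=\gamma K$, and take a union bound over $m$. The event

$$\mathcal E=\big\{B_m\ge N'\big((1-x)m/K-\gamma\big)\text{ for all }m\le K\big\}$$

fails with probability at most $Ke^{-2\gamma^2K}=1/K$.

Let $y=1-x+\delta-\gamma<1$ and $u_0=\min\{u\in[0,1]:z(u)\ge y\}$. Suppose that $\mathcal E$ holds and that $J$ is run in round $m=uK<K$. All jobs counted by $B_m$ precede $J$, so (7) gives $(1-x)u-\gamma<s(u)-\delta$. As $\delta\ge\gamma$, we obtain

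$$z(u)>1-x+\frac{\delta-\gamma}u\ge y.$$

Hence, on $\mathcal E$, the round of $J$ satisfies $m/K\ge u_0$. This also holds when $m=K$.

If $J$ has type $k$, its round also satisfies $m\ge\pi^{-1}(k)$. The variable $\pi^{-1}(k)/K$ stochastically dominates a uniform variable on $[0,1]$. Moreover, by (5),

$$\frac{\omega_J}{N'}\le1-\frac{t_{m-1}}{N'}\le1-s(m/K)+\delta+\frac1{w^2K}.$$

Outside $\mathcal E$ we use $\omega_J\le N'$. Taking expectations and applying (8),

$$\frac{\mathbb E_\pi[\omega_J]}{N'}\le\int_0^1\big(1-s(\max\{u_0,u\})\big)\,du+\delta+\gamma .$$

Integration by parts and (5) show that the integral equals

$$\int_{u_0}^1u\,s'(u)\,du=r\,(1-z(u_0))\le r\,(x-\delta+\gamma).$$

Finally, $(r-1)\delta=rw^2\delta=2r\gamma\ge(r+1)\gamma$. The total is therefore at most $rx$. ∎

**From keys to means.** Define

$$h(q)=\min\big\{rq,\ \ q+2(r-1)(q-\delta N'/2)^+\big\}.$$

This function is $2r$-Lipschitz and satisfies $q\le h(q)\le rq$. It equals $q$ for $q\le\delta N'/2$, and $rq$ for $q\ge\delta N'$. Lemma B.1 thus gives $\mathbb E_\pi[\omega_J]\le h(q_J)$. By Lemma 4.1 and (6),

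$$\mathbb E[C_{\text{OG-S}}]\le Nv\Lambda+\frac n{n-1}\,\mathbb E\sum_{J\text{ regular}}\lambda_Jh(q_J).$$

Apply the sorting fact to the regular jobs in key order. Each inverted pair corresponds to a distinct term of $I$, namely the one for the two jobs preceding them in their types. Using $n/(n-1)\le2$ and summing by parts,

$$\mathbb E[C_{\text{OG-S}}]\le\sum_{j=1}^K(\mu_j-\mu_{j+1})\Big(Nvj+\frac n{n-1}\sum_{q=1}^{j(n-1)}h(q)\Big)+4r\,\mathbb E[I]. \tag{9}$$

**Comparison with FTPP.** In view of (1), divide the large bracket in (9) by $jn(jn+1)/2$. Its first term contributes at most $2\kappa v/j$. Its second contributes at most $r$, and at most $1$ when $j\le\delta K/2$.

- If $j\le\delta K/2$, the quotient is at most $1+2\kappa v\le1+\frac{2\kappa}{1+w}+3\kappa\delta$, because $1/K\le\gamma\le\delta/2$.
- If $j>\delta K/2$, it is at most $r+\frac{4\kappa}{\delta K}\le r+3\kappa\delta$, because $\delta^2K\ge4\ln K\ge4/3$.

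Since $3\kappa\delta=6\kappa\gamma/w^2$, the proposition follows. ∎

### B.2 Lower Bound (Proposition 5.3)

Fix a non-preemptive algorithm $A$ and $\varepsilon\in(0,1)$, and put $a=1-w$. Let $\rho=\sup_{\boldsymbol\lambda}\rho_A(\boldsymbol\lambda)$, which we may assume finite. Let $\rho_\varepsilon\le\rho$ be the maximum of $\rho_A$ over $\{\varepsilon,1\}^K$.

Draw the means independently, equal to $\varepsilon$ (*short*) with probability $w$ and to $1$ (*long*) otherwise. Let $m_t$ be the number of distinct types among the first $t$ jobs, and set

$$V=\frac1K\sum_{t=1}^N\mathbb E[m_t].$$

A probe in position $t$ has weight $N-t+1$ and is counted in $m_t,\dots,m_N$. So $V$ is the expected weight of the probe of a uniformly chosen type.

**Opening early is costly.** Choose a type uniformly and independently, and replace its mean by $L$. Keep the variables $\xi_i^k$ and the random seed of $A$ unchanged. The two runs coincide until the probe of the chosen type starts, so this probe still has expected weight $V$.

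The other jobs of that type have distinct weights, which sum to at least $n(n-1)/2$. By Lemma 4.1, the expected cost is at least $L(V+n(n-1)/2)$. On each modified instance, $F=Ln(n+1)/2+O(1)$ as $L\to\infty$. Therefore

$$\rho\ge1+\frac{2(V-n)}{n(n+1)}. \tag{10}$$

**Opening late is costly.** Return to the unmodified instance. The means of unopened types are independent of the history, so each newly opened type is short with conditional probability $w$. The first $t$ jobs therefore include $w\,\mathbb E[m_t]$ short types in expectation, and at least $t-nw\,\mathbb E[m_t]$ long jobs.

The total weight of the long jobs is the sum over $t$ of the number of long jobs among the first $t$. By Lemma 4.1,

$$\mathbb E[C_A]\ge\frac{N(N+1)}2-wNV .$$

Replacing $\varepsilon$ by $0$ lowers $F$ by at most $\varepsilon N(N+1)/2$. So (1) gives

$$\mathbb E[F]\le\frac{n(n+1)}2Ka+n^2\binom K2a^2+\varepsilon\frac{N(N+1)}2=\frac N2\big(D+\varepsilon(N+1)\big),$$

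where $D=Na^2+a+naw$. Since $\mathbb E[C_A]\le\rho_\varepsilon\mathbb E[F]$, we obtain

$$\rho_\varepsilon\big(D+\varepsilon(N+1)\big)\ge N+1-2wV. \tag{11}$$

**Combining the bounds.** Eliminate $V$ between (10) and (11), use $\rho_\varepsilon\le\rho$, and let $\varepsilon\to0$:

$$(\rho-1)\big(D+wn(n+1)\big)\ge N+1-2wn-D=w\big(N(2-w)+1-n(3-w)\big).$$

The right side is at least $n(K-2)w(2-w)$, since $3-w\le2(2-w)$. On the left, $a\le na^2+nw$ and $naw\le nw$, so

$$D+wn(n+1)\le n\big((K+1)a^2+(n+3)w\big).$$

This proves the first bound.

A deterministic algorithm always begins with the same type. Giving that type mean $L$ yields (10) with $V=N$, which is the second bound. ∎

## C Analysis of Preemptive Algorithms

### C.1 Removing Preemption (Proposition 6.2)

We first reduce to algorithms that run the jobs of each type one after another. Simulate $A$, and give the total rate it assigns to a type to the first unfinished job of that type. When this job completes, report to $A$ that one of its running jobs of the type has completed, chosen with probability proportional to its rate. Each simulated job $J$ then completes with intensity $x_J/\lambda_J$, as in a real run, so the expected cost is unchanged. OG-RR does not need this step.

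Now let $A'$ simulate $A$ on a virtual clock. Whenever $A$ starts a job, $A'$ stops the clock and runs the real job to completion. Simultaneous starts are handled in a fixed order. Thus $A'$ knows the size of every job that $A$ has started, and it can continue the simulation.

Suppose that job $J$ completes at virtual time $e_J$. Every job that $A'$ runs before $J$ has been started by $A$ at that time. The real completion time of $J$ is therefore at most $e_J$ plus the remaining sizes of the jobs that are started and unfinished at virtual time $e_J$. Only the other types matter, and each has at most one such job. By memorylessness, type $\ell$ contributes at most $\lambda_\ell$ in expectation. Summing over $J$ gives $n(K-1)\Lambda$. ∎

### C.2 Lower Bound (Proposition 6.3)

Let $\Delta=1/(2\sqrt n)$. To *randomize a group of types at scale $\theta$* is to give each of them mean $\theta$ or $\theta(1-\Delta)$, by independent fair coins.

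Fix two types $k,\ell$ in such a group, and condition on all other means. Each of the two assignments with $\lambda_k\ne\lambda_\ell$ has probability $1/4$. The Kullback–Leibler divergence between the two corresponding laws of all job sizes is $n\Delta^2/(1-\Delta)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $Y\in[0,n^2]$ count the pairs in which a job of type $k$ finishes before a job of type $\ell$. Then

$$\mathbb E_{\lambda_k>\lambda_\ell}[Y]+\mathbb E_{\lambda_k<\lambda_\ell}[n^2-Y]\ge n^2/2 .$$

By Lemma 4.1, the pair contributes at least $\theta\Delta n^2/8=\theta n^{3/2}/16$ to the expected excess cost. All other contributions are nonnegative.

For the first claim, randomize all types at scale $1$. Since $F\le N(N+1)/2$,

$$\rho_{\rm pre}-1\ge\frac{(K-1)\sqrt n}{16(nK+1)}\ge\frac1{48\sqrt n}.$$

For the second, rank the types of $\boldsymbol\lambda$ by decreasing mean. Group $1$ consists of ranks $1$ and $2$. For $2\le p\le\log_2K$, group $p$ consists of the ranks in $(2^{p-1},2^p]$. Randomize group $p$ at scale $\mu_{2^p}$, and leave the remaining types unchanged. No mean increases.

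Group $p$ contains at least $4^p/16$ pairs, so the expected excess is at least $n^{3/2}\sum_p4^p\mu_{2^p}/256$. Splitting the sum that defines $\Gamma$ into the ranges $2^p\le j<2^{p+1}$ gives $\Gamma\le2\sum_p4^p\mu_{2^p}$. Some realization of the coins therefore has excess at least $n^{3/2}\Gamma/512$. ∎

## D Main Theorem and Consequences

### D.1 Theorem 5.1 and Corollary 7.1

Take $w=w_\kappa$ in Proposition 5.3. We have

$$(K+1)(1-w)^2+(n+3)w\le n\Big(1+\frac1K+\frac3n\Big)\big(\kappa(1-w)^2+w\big).$$

The relation $w^2=2\kappa(1-w)$ gives $\kappa(1-w)^2+w=w(2-w)(1+w)/2$. Hence

$$\rho_{\rm np}-1\ge\frac{1-2/K}{1+1/K+3/n}\cdot\frac{2\kappa}{1+w}\ge\Big(1-\frac3K-\frac3n\Big)\big(\Phi(\kappa)-1\big).$$

For the first upper bound, take $w=w_\kappa$ in Proposition 5.2. Use (2), Lemma 4.2, and $\kappa/w^2=1/(2(1-w))\le\Phi(\kappa)$.

By (1), $n(K-1)\Lambda\le\frac{2(K-1)}{n+1}F$. Propositions 6.1 and 6.2 then give

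$$\rho_{\rm pre}\le1+\frac3{\sqrt n},\qquad \rho_{\rm np}\le\rho_{\rm pre}+\frac{2(K-1)}{n+1},\qquad \rho_{\rm det}\le1+\frac3{\sqrt n}+\frac{2(K-1)}{n+1}. \tag{12}$$

This implies the second upper bound.

For the asymptotic statement, it suffices to consider subsequences on which $\kappa$ tends to $0$ or stays bounded away from $0$. In the first case, $\Phi(\kappa)-1\sim2\kappa$ and $n^{-1/2}=o(\kappa)$, so the second upper bound matches the lower bound. In the second case, $\Phi=O(\Phi-1)$, so the first upper bound does.

Letting $w\to1$ in Proposition 5.3 gives $\rho_{\rm np}-1\ge(K-2)/(n+3)$. Corollary 7.1 follows from this, from $\rho_{\rm np}\ge\rho_{\rm pre}$, from (12), and from Propositions 5.3 and 6.3. ∎

### D.2 Corollary 7.2

Under OPT, two jobs with means $\lambda$ and $\lambda'$ delay each other by $\lambda\lambda'/(\lambda+\lambda')\ge\min(\lambda,\lambda')/2$ in expectation. Thus $F\le2\,\mathbb E[C_{\rm OPT}]$, and Theorem 5.1 gives the upper bound.

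Appendix B.2 uses $\rho$ only as a bound on $\rho_A$ over finitely many instances, indexed by $\varepsilon$ and $L$. In the limit $L\to\infty$, $\varepsilon\to0$, each of them has $j\ge1$ types of the largest mean, and all other means are negligible in comparison. On such an instance,

$$\frac F{\mathbb E[C_{\rm OPT}]}\to\frac{jn(jn+1)/2}{jn(jn+3)/4}\ge\frac{2(n+1)}{n+3}.$$

If $A$ has competitive ratio $c$, the proof therefore applies with $c(n+3)/(2(n+1))$ in place of $\rho$. This gives $c\ge(2-o(1))\Phi(\kappa)$. ∎

### D.3 Proposition 7.3

Fix $w$ and $\varepsilon$. An $r$-consistent sequence has $\rho_\varepsilon\le r+o(1)$. By (10) and (11),

$$\liminf\rho\ge1+\frac\kappa w\Big(1-r\big((1-w)^2+\varepsilon\big)\Big).$$

Let $\varepsilon\to0$. If $r>1$, take $w=\sqrt{1-1/r}$, and the right side becomes $1+2\kappa/(1+w)$. If $r=1$, let $w\to0$.

Conversely, $\mu_1\le B\mu_K$ implies $N\Lambda\le2BF/n=o(F)$. For $r=1$, the non-preemptive version of OG-RR is thus $1$-consistent. Its worst-case ratio is at most $1+2\kappa+o(1)$.

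For $r>1$, use OG-S with $w=\sqrt{1-1/r}\le w_\kappa$. By (9), its cost is at most $N\Lambda+rF+4r\,\mathbb E[I]$, so it is $r$-consistent. Since $r\le\Phi(\kappa)\le1+2\kappa/(1+w)$, Proposition 5.2 gives the stated worst-case ratio. ∎

### D.4 Proposition 7.4

Appendix B does not use the exponential law. It therefore suffices to prove $\mathbb E[I]=o(F)$, uniformly over instances.

We use two classical inequalities for sums $T_j$ of i.i.d. centered variables of variance at most $\sigma^2$:

- For positive nonincreasing $c_j$, $\ \mathbb P(\max_jc_j|T_j|\ge y)\le\sigma^2y^{-2}\sum_jc_j^2$ (Hájek and Rényi, 1955).
- For $d>0$, $\ \mathbb E\sup_{j\ge0}(T_j-dj)\le\sigma^2/(2d)$ (Kingman, 1962).

Normalize a type to have mean $1$, and define $S_j$, $X$ and $G$ as in Appendix A.2. The first inequality, with $c_j=1/(j-1+b)$, gives $\mathbb P(X-1>y)\le2\sigma^2/(by^2)$. Hence $\mathbb E(X-1)^+\le3\sigma n^{-1/4}$.

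Let $M$ be the number of jobs of level at most $x$. Then $\mathbb E[M]=nG(x)$ and $S_M\le x(M+b)$.

If $x\ge1/4$, we use $(1-x)M\le xb+\max_{j\le n}|j-S_j|$. By Doob's $L^2$ inequality, the maximum has expectation at most $2\sigma\sqrt n\le8\sigma x\sqrt n$.

If $x<1/4$, note that $M\ge1$ requires $\xi_1\le xb$. Thus

$$\frac M4\le xb+\frac M2-S_M\le xb+\mathbb 1\{\xi_1\le xb\}\Big(\frac12+\sup_{j\ge1}\sum_{i=2}^j\big(\tfrac12-\xi_i\big)\Big).$$

The supremum is independent of $\xi_1$. By Kingman's inequality, its expectation is at most $\sigma^2$.

In both cases,

$$(1-x)G(x)\le\frac{(4+8\sigma)x}{\sqrt n}+\frac{(2+4\sigma^2)\,g(x\sqrt n)}n.$$

Now take two types with means $\lambda<c\lambda$. Let $X$ refer to the shorter type and $G$ to the longer. By (4),

$$(c-1)\,\mathbb E[G(X/c)]\le O(n^{-1/4})+(2+4\sigma^2)\,\frac cn\,\mathbb E\big[g(X\sqrt n/c)\big].$$

If $c\le n^{3/4}$, the last term is $O(n^{-1/4})$. Otherwise, Markov's inequality gives

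$$\mathbb E[g(X\sqrt n/c)]\le g(n^{-1/8})+n^{-1/8}\,\mathbb E[X]=o(1).$$

The pair therefore contributes $o(1)\,(n^2\lambda+nc\lambda)$ to $\mathbb E[I]$, uniformly in $c$. Summing over pairs gives $\mathbb E[I]=o(n^2\Gamma+N\Lambda)$. This is $o(F)$, because $n^2\Gamma\le F$ and $N\Lambda\le2(K/n)F$. ∎
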